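\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ps}{\mathbb{P}^{\star}}
\newcommand{\Pn}{\hat{\mathbb{P}}_N}
\newcommand{\W}{\mathcal{W}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}
\title{An Elementary Proof of the Finite-Sample Guarantee for Sinkhorn Ambiguity Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error certificate of a distributionally robust estimator is valid whenever its ambiguity set contains the true disturbance distribution. Feng, Li, Ding, Ye and Shang recently found a radius at which the Sinkhorn ambiguity set does so with a prescribed probability. Their proof combines an information-geometric computation with the Fournier--Guillin concentration inequality, whose own proof is long. We prove their theorem at full strength without either ingredient. The entropic term is settled by one pointwise density bound. The transport cost is dominated by a weighted sum of histogram errors on a single nested grid covering the whole space. One sample moves this sum by at most a multiple of its squared norm, so a variance estimate and a martingale Chernoff bound finish the argument. Only textbook probability is used.
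\end{abstract}

\section{Introduction}
Distributionally robust optimization replaces an unknown distribution by a set of candidates built from data and guards against the worst of them. For Wasserstein balls, the radius needed to capture the true distribution was given in \cite{esfahani}. Sinkhorn balls add an entropic penalty that excludes discrete candidates \cite{wang}, and have been studied in control \cite{cescon}. Feng \emph{et al.} \cite{feng} used them for distributionally robust state estimation (DRSE) and proved the corresponding finite-sample guarantee \cite[Theorem 1]{feng}. That theorem is the subject of this article.

The proof in \cite{feng} has two parts. The first bounds the Sinkhorn distance by the transport cost plus a constant. It uses the chain rule for relative entropy, a mutual information bound, a Pythagorean identity for the projection onto the Gaussian family, and Gaussian divergence and cross-entropy formulas. The second part quotes the concentration inequality of Fournier and Guillin \cite[Theorem 2]{fg}. Most of the difficulty lies there, and it cannot be bypassed: with zero regularization, the guarantee is itself a Wasserstein concentration inequality.

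The existing proofs of that inequality treat bounded supports first and then assemble the whole space from bounded pieces. In \cite{fg}, the sample size is Poissonized, the Poissonization is removed, and the resulting estimates are combined over annuli that hold random numbers of samples. Larsson, Park and Wiesel \cite{lpw} sharpened the result and extended it to radial costs. They take the bounded case from \cite{fg} and handle the annuli with self-normalized empirical processes. Dedecker, Fischer and Michel \cite{dfm} extended it to Polish spaces. They replace Poissonization by Rosenthal's inequality with optimal constants and keep a separate decomposition for unbounded supports. A shorter strategy is to bound the mean and then the fluctuations around it. This has been carried out for bounded supports \cite{weed}, for the $1$-Wasserstein distance \cite{fan}, and for the unpowered distance under Bernstein-type tails \cite{lei}. The guarantee in \cite{feng} needs the squared distance on an unbounded space, with tails that may be heavier than exponential.

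We make the shorter strategy work in this setting. The proof is simplified in two places.
\begin{itemize}
\item The information-geometric computation is replaced by a pointwise bound on the density of a transport plan. It gives the same constant in two displayed lines.
\item The concentration inequality is proved directly, on one nested grid that extends to arbitrarily small and arbitrarily large scales. There is no preliminary bounded case, and we need no annuli, Poissonization, empirical process theory or sharp moment inequalities.
\end{itemize}

What we contribute is the proof; the inequalities are known, and so are the individual devices. Coupling across nested partitions appears in \cite{dereich,boissard,weed}, and majorants by weighted histogram errors, built on annuli, in \cite{fg,merlevede}. A weighted Cauchy--Schwarz inequality was used for unbounded supports in \cite{horowitz}. The martingale treatment of the norm of a sum is due to Yurinskii \cite{yurinskii}. Truncating before a Chernoff bound is classical \cite{nagaev}, and conditioning the samples on a ball is used in \cite{bolley}.

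Section \ref{sec_pre} recalls the definitions. Section \ref{sec_main} states the guarantee and the estimates behind it, and Section \ref{sec_con} concludes. The proofs are collected in the Appendix.

\textit{Notations:} The uncertainty $\xi$ takes values in $\mathbb{R}^d$, where $d$ is the dimension called $n_\xi$ in \cite{feng}. We write $\norm{\cdot}$ for the Euclidean norm, $\nu$ for the Lebesgue measure, $\odot$ for the product of measures, and $\Pi(\mathbb{P},\mathbb{P}')$ for the set of couplings of $\mathbb{P}$ and $\mathbb{P}'$. We put $\gamma=1/\max\{d/2,2\}$. The letter $C$ denotes a finite constant that may change from line to line. It depends only on $d$, on the exponent $a$ in Assumption \ref{as_tail}, and on an upper bound for $\psi(a)$.

\section{Preliminaries}\label{sec_pre}
Let $\hat\xi_1,\dots,\hat\xi_N$ be independent samples from the true distribution $\Ps$. Their joint law is $\mathbb{P}^N$ and their empirical distribution is $\Pn=\frac1N\sum_{i=1}^N\delta_{\hat\xi_i}$. Fix a regularization parameter $\epsilon\ge0$ and a reference measure $\beta=\mathcal{N}(0,\Sigma)$ with $\Sigma\succ0$.

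\begin{definition}[Transport cost and Sinkhorn distance, \cite{wang}]
For a distribution $\mathbb{P}$ on $\mathbb{R}^d$, let
\begin{align*}
\W(\Pn,\mathbb{P})&=\inf_{\Gamma}\E_\Gamma\norm{\xi-\xi'}^2,\\
\W_\epsilon(\Pn,\mathbb{P})&=\inf_{\Gamma}\big\{\E_\Gamma\norm{\xi-\xi'}^2+\epsilon\,{\rm KL}(\Gamma|\Pn\odot\beta)\big\},
\end{align*}
where $\Gamma$ ranges over $\Pi(\Pn,\mathbb{P})$, $(\xi,\xi')\sim\Gamma$, and ${\rm KL}(\Gamma|\Lambda)=\E_\Gamma[\log({\rm d}\Gamma/{\rm d}\Lambda)]$ if $\Gamma\ll\Lambda$ and $+\infty$ otherwise. We set $\W_0=\W$.
\end{definition}

\begin{definition}[Sinkhorn ambiguity set, \cite{wang}]
The ball of radius $\theta$ is
$\mathcal{D}_\epsilon(\Pn,\theta)=\{\mathbb{P}\mid\W_\epsilon(\Pn,\mathbb{P})\le\theta\}$.
\end{definition}

In \cite{feng}, an observer is described by its closed-loop response $\Phi$, and its squared estimation error is a quadratic form $\xi^\top P(\Phi)\xi$. The Sinkhorn DRSE design solves
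\begin{equation}
\min_{\Phi}\ \sup_{\mathbb{P}\in\mathcal{D}_\epsilon(\Pn,\theta)}\E_{\xi\sim\mathbb{P}}\big[\xi^\top P(\Phi)\xi\big]\label{eq_drse}
\end{equation}
over the causal achievable responses. No further property of the dynamics is needed here.

\section{Main Results}\label{sec_main}
\subsection{The Finite-Sample Guarantee}
The hypotheses are those of \cite{feng}.

\begin{assumption}\label{as_tail}
For some $a>0$, $\psi(a)=\E_{\xi\sim\Ps}[e^{\norm{\xi}^a}]$ is finite.
\end{assumption}

\begin{assumption}\label{as_dens}
$\Ps$ has a Lebesgue density that is at most $b$ almost everywhere.
\end{assumption}

For each $k\geq0$, the function $x^ke^{-x^a}$ is bounded on $[0,\infty)$. Hence all moments of $\Ps$ are finite, and the $k$th is bounded in terms of $k$, $a$ and $\psi(a)$. Denote the mean by $\mu^\star$ and the covariance by $\Sigma^\star$, and set
\begin{equation}
\begin{split}
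m={}&\log(bN)+\tfrac d2\log(2\pi)+\tfrac12\log\det\Sigma\\
&+\tfrac12(\mu^\star)^\top\Sigma^{-1}\mu^\star+\tfrac12{\rm Tr}\{\Sigma^{-1}\Sigma^\star\}.
\end{split}\label{eq_m}
\end{equation}

\begin{theorem}[{\cite[Theorem 1]{feng}}]\label{th_main}
Let $d\ne4$, and let Assumptions \ref{as_tail} and \ref{as_dens} hold with $a\neq2$. There are $c_1,c_2>0$, depending only on $(\psi(a),a,d)$, with the following property. Write $s(\eta)=\log(c_1/\eta)/c_2$, and let $N\ge1$ and $\eta\in(0,1)$. For $a<2$, take any $\eta'\in(0,\eta)$ and $\bar a\in(0,a)$, and put
\begin{equation}
\rho=\max\bigg\{\frac{s(\eta-\eta')^{2/(a-\bar a)}}{N},\Big(\frac{s(\eta')}{N}\Big)^{\gamma}\bigg\}\label{eq_rho1}
\end{equation}
if $N\ge s(\eta)^{2/a}$, and $\rho=s(\eta)^{2/a}/N$ otherwise. For $a>2$, put
\begin{equation}
\rho=\begin{cases}(s(\eta)/N)^{\gamma},&N\ge s(\eta),\\ (s(\eta)/N)^{2/a},&N<s(\eta).\end{cases}\label{eq_rho2}
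\end{equation}
Then the radius $\theta_N(\eta)=\rho+\epsilon m$ satisfies
\begin{equation}
\mathbb{P}^N\big\{\Ps\in\mathcal{D}_\epsilon(\Pn,\theta_N(\eta))\big\}\ge1-\eta.\label{eq_goal}
\end{equation}
\end{theorem}

These are the radii of \cite{feng}, abbreviated by means of $s$ and $\gamma$. The constants there may also depend on $\bar a$. Ours do not, and one can take $c_1=6\psi(a)$. On the event in \eqref{eq_goal}, $\Ps$ is one of the competitors in the supremum in \eqref{eq_drse}, which gives the error certificate.

\begin{corollary}[{\cite[Corollary 1]{feng}}]
Let $\Phi^\star$ solve \eqref{eq_drse} with $\theta=\theta_N(\eta)$ and optimal value $J^\star$. Then $\E_{\xi\sim\Ps}[\xi^\top P(\Phi^\star)\xi]\le J^\star$ with probability at least $1-\eta$.
\end{corollary}

\subsection{Bounding the Entropic Term}
The term $\epsilon m$ in the radius has a deterministic explanation. The ratio of any transport plan to $\Pn\odot\nu$ is at most $bN$, and the remaining terms of \eqref{eq_m} are the cost of changing the reference measure from $\nu$ to $\beta$.

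\begin{lemma}\label{lem_ent}
Under Assumptions \ref{as_tail} and \ref{as_dens}, every $\Gamma\in\Pi(\Pn,\Ps)$ satisfies ${\rm KL}(\Gamma|\Pn\odot\beta)\le m$. Consequently,
\begin{equation}
\W_\epsilon(\Pn,\Ps)\le\W(\Pn,\Ps)+\epsilon m.\label{eq_comp}
\end{equation}
\end{lemma}

\begin{remark}
Inequality \eqref{eq_comp} is from \cite{feng}, and the $\log N$ in it is the familiar entropy of the discrete marginal in semi-discrete transport \cite{altschuler}. Appendix \ref{app_ent} replaces the whole argument of \cite{feng} up to its appeal to \cite{fg}. The next subsection replaces that appeal.
\end{remark}

\subsection{Bounding the Transport Cost}
From now on $h$ ranges over the scales $\{3^j\mid j\in\mathbb{Z}\}$. At scale $h$, partition $\mathbb{R}^d$ into the cubes
\begin{equation*}
h\big(k+[-\tfrac12,\tfrac12)^d\big),\qquad k\in\mathbb{Z}^d.
\end{equation*}
Since the ratio $3$ is odd, each cube of side $3h$ is a union of cubes of side $h$. The central cubes, those with $k=0$, increase to $\mathbb{R}^d$ as $h\to\infty$. Let $\mathcal{Q}_h$ be the family of noncentral cubes of side $h$, so that
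\begin{equation}
x\in Q\in\mathcal{Q}_h\ \Longrightarrow\ \norm{x}\ge h/2.\label{eq_far}
\end{equation}
Define the histogram errors and their weighted sum by
\begin{equation*}
S_h=\sum_{Q\in\mathcal{Q}_h}\big|\Pn(Q)-\Ps(Q)\big|,\qquad Z=\sum_h h^2S_h.
\end{equation*}
By \eqref{eq_far}, a sample is not counted at scales larger than twice its norm. For this reason the unbounded support needs no separate decomposition.

\begin{lemma}\label{lem_grid}
Under Assumption \ref{as_tail}, $Z$ is finite and has the following properties.
\begin{itemize}
\item[(i)] $\W(\Pn,\Ps)\le9dZ$.
\item[(ii)] Replacing one sample $x$ by $x'$ changes $Z$ by at most $5(\norm{x}^2+\norm{x'}^2)/N$.
\item[(iii)] If $d\ne4$, then $\E Z\le CN^{-\gamma}$.
\end{itemize}
\end{lemma}

Property (ii) lets us bound the fluctuations of $Z$ as we would those of the scalar average $\frac1N\sum_i\norm{\hat\xi_i}^2$. To state the outcome, define for $t\ge1$
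\begin{equation}
r(t)=\begin{cases}
\max\{(t/N)^\gamma,\ t^{2/a}/N\},&a\le2,\\
(t/N)^\gamma,&a>2,\ t\le N,\\
(t/N)^{2/a},&a>2,\ t>N.
\end{cases}\label{eq_r}
\end{equation}

\begin{theorem}\label{th_conc}
Let $d\ne4$ and let Assumption \ref{as_tail} hold. There is $C_0\ge1$, depending only on $(\psi(a),a,d)$, such that for all $N\geq1$ and $t\ge1$,
\begin{equation*}
\mathbb{P}^N\big\{\W(\Pn,\Ps)>C_0r(t)\big\}\le6\psi(a)e^{-t}.
\end{equation*}
\end{theorem}

\begin{remark}
Theorem \ref{th_conc} is the quadratic-cost case of \cite[Theorem 2]{fg} under exponential moments, in the sharper form first obtained in \cite[Example 3.4]{lpw}. It includes $a=2$ and loses no $\bar a$ in the exponent. As a result, Appendix \ref{app_main} proves \eqref{eq_goal} for every $a>0$ with the radius $r(s(\eta))+\epsilon m$. This radius involves neither $\eta'$ nor $\bar a$ and never exceeds $\theta_N(\eta)$.
\end{remark}

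\section{Conclusion}\label{sec_con}
We gave a self-contained proof of the finite-sample guarantee of \cite{feng}, covering both tail regimes and all sample sizes and confidence levels. Each hypothesis has a visible role. The density bound enters only through a pointwise estimate on transport plans. The exponential moment controls the influence of individual samples, and the condition $d\neq4$ is used only to sum a geometric series. We have not tried to optimize $c_2$, so the radius remains a theoretical guarantee and not a tuning rule.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Theorem \ref{th_main}}\label{app_main}
We use Lemma \ref{lem_ent} and Theorem \ref{th_conc}, both proved below. The function $r$ is continuous and consists of power functions with exponents at least $\kappa=\min\{\gamma,2/a\}$. Thus $r(Kt)\ge K^\kappa r(t)$ for $K\ge1$. Take $c_1=6\psi(a)$, $c_2=C_0^{-1/\kappa}$ and $t=\log(c_1/\eta)>1$. Then $s(\eta)=t/c_2>1$ and $C_0r(t)\le r(s(\eta))$. By Theorem \ref{th_conc} and \eqref{eq_comp},
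\begin{equation*}
\W_\epsilon(\Pn,\Ps)\le r(s(\eta))+\epsilon m
\end{equation*}
with probability at least $1-\eta$.

It remains to check that $r(s(\eta))\le\rho$. For $a>2$, \eqref{eq_rho2} gives equality. For $a<2$ and $N<s(\eta)^{2/a}$, equality holds because
\begin{equation*}
s(\eta)^{2/a}/N\ge\max\{1,s(\eta)/N\}\ge(s(\eta)/N)^\gamma.
\end{equation*}
In the remaining case, compare \eqref{eq_rho1} with \eqref{eq_r} term by term: both $s(\eta')$ and $s(\eta-\eta')$ exceed $s(\eta)>1$, and $2/(a-\bar a)>2/a$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem_ent}}\label{app_ent}
Each atom $x$ of $\Pn$ has mass at least $1/N$. Hence, for every Borel set $A$,
\begin{equation*}
\Gamma(\{x\}\times A)\le\Ps(A)\le bN\,\Pn(\{x\})\,\nu(A).
\end{equation*}
With $g={\rm d}\beta/{\rm d}\nu$, this says that $\Gamma$ has a density at most $bN/g(\xi')$ with respect to $\Pn\odot\beta$. Therefore
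\begin{equation*}
{\rm KL}(\Gamma|\Pn\odot\beta)\le\log(bN)-\E_{\xi'\sim\Ps}[\log g(\xi')]=m,
\end{equation*}
since $-2\log g(x)=\log\det(2\pi\Sigma)+x^\top\Sigma^{-1}x$. Taking the infimum over $\Gamma$ in the definition of $\W_\epsilon$ gives \eqref{eq_comp}. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem_grid}}
\emph{(i)} Fix a scale $h_0$. At the successive stages $h=h_0,3h_0,9h_0,\dots$, couple as much of the remaining mass of $\Pn$ and $\Ps$ as possible inside every cube of side $h$, the central one included. Explicitly, if the remainders on a cube $Q$ are $\sigma$ and $\sigma'$, add $\sigma\odot\sigma'/\max\{\sigma(Q),\sigma'(Q)\}$ to the plan, with $0/0=0$.

The partitions are nested, so by the end of stage $h$ the two measures have spent equal masses in each cube $Q$ of side $h$, and one of them is exhausted there. The total mass that each has left is thus
\begin{equation*}
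\frac12\sum_{Q\text{ of side }h}\big|\Pn(Q)-\Ps(Q)\big|\le S_h.
\end{equation*}
The inequality holds because the difference on the central cube is minus the sum of the other differences. Since $S_h\to0$ as $h\to\infty$, the pieces add up to a coupling. The first stage costs at most $dh_0^2$, and stage $3h$ costs at most $d(3h)^2S_h$. Hence $\W(\Pn,\Ps)\le dh_0^2+9dZ$. Let $h_0\to0$.

\emph{(ii)} By \eqref{eq_far}, every $x\in\mathbb{R}^d$ satisfies
\begin{equation*}
\sum_hh^2\sum_{Q\in\mathcal{Q}_h}\mathbf{1}_Q(x)\le\sum_{h\le2\norm{x}}h^2\le5\norm{x}^2.
\end{equation*}
Integrating against $\Pn+\Ps$ shows that $Z$ is finite, and the triangle inequality gives (ii).

\emph{(iii)} For $Q\in\mathcal{Q}_h$, put $w_Q=\sup_{x\in Q}(1+\norm{x})^{d+4}$. By \eqref{eq_far}, the norms of any two points of $Q$ differ by a factor of at most $1+2\sqrt d$. Therefore
\begin{align*}
\sum_{Q\in\mathcal{Q}_h}w_Q\Ps(Q)&\le C\,\E_{\xi\sim\Ps}\big[(1+\norm{\xi})^{d+4}\big]\le C,\\
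\sum_{Q\in\mathcal{Q}_h}\frac1{w_Q}&\le\int_{\norm{x}\ge h/2}\frac{h^{-d}\,{\rm d}x}{(1+\norm{x})^{d+4}}\le\frac{Ch^{-d}}{(1+h)^4}.
\end{align*}
The variable $\Pn(Q)$ has mean $\Ps(Q)$ and variance at most $\Ps(Q)/N$. The Cauchy--Schwarz inequality now gives
\begin{equation*}
\E S_h\le\sum_{Q\in\mathcal{Q}_h}\sqrt{\frac{\Ps(Q)}N}\le\frac{Ch^{-d/2}}{\sqrt N(1+h)^2}.
\end{equation*}
If $d<4$, the series $\sum_hh^{2-d/2}(1+h)^{-2}$ converges, so $\E Z\le CN^{-1/2}$. If $d>4$, use $S_h\le2$ at the scales up to $\ell=N^{-1/d}$:
\begin{equation*}
\E Z\le2\sum_{h\le\ell}h^2+\frac C{\sqrt N}\sum_{h>\ell}h^{2-d/2}\le CN^{-2/d}.
\end{equation*}
This proves (iii). \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{th_conc}}
\textbf{Case 1: $a\le2$.} We prove the bound with failure probability $2\psi(a)e^{-t}$, which we may assume is at most $1$. Put $u=t+\log N$, and let $G$ be the event that $\norm{\hat\xi_i}^a\le u$ for all $i$. By Markov's inequality,
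\begin{equation}
\mathbb{P}^N(G^c)\le N\psi(a)e^{-u}=\psi(a)e^{-t}\le\tfrac12.\label{eq_G}
\end{equation}
Let $\E'$ denote expectation conditional on $G$. The samples remain independent under this conditioning, and $\E'V\le2\E V$ for every random variable $V\ge0$.

Set $F=NZ/5$ and let $\mathcal{F}_i$ be generated by the first $i$ samples. Then $F-\E'F=\sum_{i=1}^N\Delta_i$, where $\Delta_i=\E'[F|\mathcal{F}_i]-\E'[F|\mathcal{F}_{i-1}]$. The difference $\Delta_i$ is the conditional mean, given $\mathcal{F}_i$, of the decrease in $F$ when $\hat\xi_i$ is replaced by an independent copy. Lemma \ref{lem_grid}(ii) thus gives
\begin{equation*}
|\Delta_i|\le Y_i:=\norm{\hat\xi_i}^2+\E'\norm{\hat\xi_i}^2\le\norm{\hat\xi_i}^2+C.
\end{equation*}
Choose $\lambda\in(0,\frac12]$ by
\begin{equation*}
1/\lambda=\sqrt{N/t}+2u^{2/a-1}.
\end{equation*}
On $G$ we have $\lambda\norm{\hat\xi_i}^2\le\lambda u^{2/a-1}\norm{\hat\xi_i}^a\le\frac12\norm{\hat\xi_i}^a$, and hence $Y_i^2e^{\lambda Y_i}\le Ce^{\norm{\hat\xi_i}^a}$. Since $e^z\le1+z+z^2e^{|z|}$ and $Y_i$ is independent of $\mathcal{F}_{i-1}$,
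\begin{equation*}
\E'\big[e^{\lambda\Delta_i}\big|\mathcal{F}_{i-1}\big]\le1+\lambda^2\E'\big[Y_i^2e^{\lambda Y_i}\big]\le e^{C\lambda^2}.
\end{equation*}
Iterating gives $\E'e^{\lambda(F-\E'F)}\le e^{CN\lambda^2}$. By Markov's inequality, with conditional probability at least $1-e^{-t}$,
\begin{equation*}
F-\E'F\le CN\lambda+t/\lambda\le C\sqrt{Nt}+2u^{2/a},
\end{equation*}
where we used $t\le u$. Moreover, $u^{2/a}\le C(t^{2/a}+\sqrt N)$, and $\E'Z\le2\E Z\le CN^{-\gamma}$ by Lemma \ref{lem_grid}(iii). Together with \eqref{eq_G} and Lemma \ref{lem_grid}(i), this shows that
\begin{equation*}
\W(\Pn,\Ps)\le C\big(N^{-\gamma}+\sqrt{t/N}+t^{2/a}/N\big)
\end{equation*}
outside an event of probability at most $(1+\psi(a))e^{-t}\le2\psi(a)e^{-t}$. Each of the three terms is at most $r(t)$. For the middle one, note that $\sqrt{t/N}\le\max\{(t/N)^\gamma,t/N\}$ and $t\le t^{2/a}$.

\textbf{Case 2: $a>2$.} Since $x^2\le1+x^a$ for $x\ge0$, we have $\psi(2)\le e\psi(a)$. If $t\le N$, Case 1 with exponent $2$ gives $\W(\Pn,\Ps)\le C(t/N)^\gamma$ with failure probability at most $2e\psi(a)e^{-t}\le6\psi(a)e^{-t}$.

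If $t>N$, apply Markov's inequality to $\exp\{\sum_i\norm{\hat\xi_i}^a\}$. With probability at least $1-e^{-t}$,
\begin{equation*}
\frac1N\sum_{i=1}^N\norm{\hat\xi_i}^a\le\log\psi(a)+\frac tN\le\frac{Ct}N.
\end{equation*}
On this event, the product coupling and Jensen's inequality give
\begin{equation*}
\W(\Pn,\Ps)\le\frac2N\sum_{i=1}^N\norm{\hat\xi_i}^2+2\E_{\xi\sim\Ps}\norm{\xi}^2\le C\Big(\frac tN\Big)^{2/a},
\end{equation*}
which is the required bound. \hfill$\blacksquare$

\end{document}
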